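\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[linesnumbered]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\sig}{\mathit{sig}}
\newcommand{\dir}{\mathit{dir}}
\newcommand{\low}{\mathit{low}}
\newcommand{\up}{\mathit{up}}
\newcommand{\Dn}[1]{{\downarrow}#1}
\newcommand{\Up}[1]{{\uparrow}#1}
\newcommand{\step}[1]{\xrightarrow{#1}}
\SetKwFor{RepTimes}{repeat}{times}{end}

\title{\textbf{A randomized parallel algorithm for branching bisimulation with near-linear work, and sublinear time for small quotients}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Branching bisimilarity on a transition system with $n$ states and $m$ transitions can be computed sequentially in time $\bigO(m\log n)$. The known linear time parallel algorithm uses the transitive closure of the internal steps, on at least $n^2$ processors. We give a randomized algorithm for parallel random access machines (PRAMs) that does only $\tO(n+m)$ work and runs in time $\tO(n^{1/2+\varepsilon}d^{1/2-\varepsilon})$, for any fixed $0<\varepsilon<1/2$. Here $\tO$ hides polylogarithmic factors, and $d$ is at most the number $k$ of equivalence classes. It is also at most $(h+1)^2r$, where $r$ is the number of rounds of signature refinement and $h$ is the length of a longest internal path in the quotient. So $\lceil(n+m)/n\rceil$ processors always suffice for time $\tO(n)$. With enough processors, the time is polynomially sublinear whenever $k$ or $(h+1)^2r$ is polynomially smaller than $n$. The exponent $1/2+\varepsilon$ comes from parallel reachability in directed graphs, and for bounded $k\geq4$ the two problems admit the same exponents.
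\end{abstract}

\section{Introduction}
Branching bisimilarity~\cite{GW96} is the standard equivalence for reducing Labelled Transition Systems (LTSs) with internal steps. On an LTS with $n$ states and $m$ transitions, the algorithm of Groote and Vaandrager~\cite{GV90} computes it in time $\bigO(mn)$. Later algorithms~\cite{GJKW17,JGKW20,GJ25} bring this down to $\bigO(m\log n)$, the bound of Paige and Tarjan~\cite{PT87} for strong bisimilarity.

Martens, Groote, van den Haak, Hijma and Wijs~\cite{M21} showed that strong bisimilarity can be computed in linear time on a PRAM with $\max(n,m)$ processors. They left three questions. Is sublinear time possible, as Lee and Rajasekaran~\cite{LR94} had asked? Can blocks be split into many parts at once without harming the worst case? And can internal steps be handled, given that their transitive closure seems to be needed? Their journal article~\cite{M23} computes branching bisimilarity in time $\bigO(n+|\Act|)$, where $\Act$ is the set of labels, using up to $\max(n^2,m,|\Act|n)$ processors. The product of time and processors is thus cubic, even for sparse systems.

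In this paper we obtain near-linear work, together with a running time that is sublinear when the quotient is small. Let $k$ be the number of classes, $r$ the number of rounds of signature refinement~\cite{BO03}, and $h$ the length of a longest internal path in the quotient. Suppose that reachability in directed graphs can be solved with near-linear work in time $\tO(n^\alpha)$, which is known for every $\alpha>1/2$~\cite{JLS19}. Our algorithm is randomized, and with high probability it computes branching bisimilarity with
\[
\text{work } \tO(n+m)\quad\text{and}\quad\text{time } \tO(n^{\alpha}d^{1-\alpha}),
\qquad\text{where } d\leq\min\{k,\,(h+1)^2r\}.
\]
To our knowledge, this is the first algorithm for branching bisimilarity that combines near-linear work with sublinear time on all systems with $k\leq n^{1-\delta}$, for a fixed $\delta>0$. If $r$ and $h$ are polylogarithmic, the whole minimisation meets the bounds of a single reachability computation, however large $k$ is. In the worst case the time is $\tO(n)$. Compared with~\cite{M23}, we then lose a polylogarithmic factor in time and reduce the work from cubic to near-linear.

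The main obstacle is Hopcroft's principle of processing the smaller half~\cite{H71}. A block must be split with work proportional to its smaller side. This side may be the set of states that \emph{cannot} reach some marked state by internal steps. Sequential algorithms build it from the bottom up, adding a state once all its internal successors have been added, which can take one step per state. Parallel reachability finds the set quickly, but does work on the whole block.

We resolve this by giving every state a logarithmic number of random \emph{leaders} among the states that it reaches by internal steps within its block. The search examines only those states that have a leader in the set found so far. We prove that logarithmically many reachability computations on the examined states find the whole set. Moreover, a state that is examined in vain is separated from one of its leaders by the split, and this happens to each state only $\bigO(\log^2(n+m))$ times.

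Section~\ref{sec:prelims} fixes the model and the problem. Section~\ref{sec:alg} presents the algorithm, proves it correct and analyses its complexity. Section~\ref{sec:other} treats strong and weak bisimilarity. Section~\ref{sec:limits} shows what better exponents would imply, and Section~\ref{sec:related} discusses related work.

\section{Preliminaries}\label{sec:prelims}
\subsection{The PRAM Model}
Put $N=n+m$. We use a Concurrent Read Concurrent Write PRAM with words of $\bigO(\log N)$ bits and access to random bits. The \emph{work} of an algorithm is its total number of operations, and its \emph{time} is its number of parallel steps. The notation $\tO$ hides factors polylogarithmic in $N$. Work $W$ and time $T$ give time $\tO(W/p+T)$ on $p$ processors, also when reads and writes must be exclusive~\cite{J92}. \emph{With high probability} means with probability at least $1-N^{-\gamma}$, for any constant $\gamma$ chosen in advance.

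We freely use parallel sorting and prefix sums. We also use \emph{ordered sets} of tuples of $\bigO(1)$ words, stored in binary tries whose nodes count the tuples below them. A batch of $q$ insertions, deletions, position lookups or selections by position takes $\tO(q)$ work and $\tO(1)$ time, by processing the trie level by level. In particular, the tuples with a given prefix can be counted with $\tO(1)$ work before we decide to list them.

\begin{definition}
A number $\alpha\in[0,1]$ is \emph{attainable} if a randomized PRAM algorithm, given a directed graph with $\nu$ vertices and $\mu$ edges, finds the vertices reachable from a given vertex with probability at least $2/3$, using work $(\nu+\mu)\log^{\bigO(1)}(\nu+\mu)$ and time $\nu^\alpha\log^{\bigO(1)}(\nu+\mu)$.
\end{definition}

\begin{fact}[{\cite[Theorem 1]{JLS19}}]\label{fact:jls}
Single-source reachability can be solved by a randomized algorithm with near-linear work in time $\nu^{1/2+o(1)}$. Hence every $\alpha\in(1/2,1]$ is attainable.
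\end{fact}

Fix an attainable $\alpha$. A \emph{query} asks which vertices of a graph of size $\bigO(N)$ reach a given set of targets. We answer it by reversing the edges, adding a source, and taking a majority vote over $\bigO(\log N)$ independent runs. Polynomially many queries are then all answered correctly with high probability.

\begin{fact}[\cite{S08}]\label{fact:scc}
Strongly connected components can be computed by a randomized algorithm whose work and time are dominated by polylogarithmically many queries on subgraphs of the input.
\end{fact}

\begin{lemma}\label{lem:min}
Let each vertex of a directed graph carry a value of $\bigO(\log N)$ bits. With $\bigO(\log N)$ queries on subgraphs, we can find for every vertex the least value that it reaches.
\end{lemma}
\begin{proof}
We determine the answers bit by bit, starting with the most significant one. Let $p(v)$ be the known prefix of the answer for $v$. Keep only the edges between vertices with equal prefixes. Take as targets the vertices $u$ whose own value starts with $p(u)0$. If $v$ reaches a target, its next bit is $0$. Conversely, all vertices on a path from $v$ to its minimiser have the same answer as $v$. So this path is kept, and it ends in a target if the next bit is $0$.
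\end{proof}

\subsection{Branching Bisimulation}
An LTS is a triple $(S,\Act,\to)$, with a set $S$ of $n$ states, a set $\Act$ of labels that includes the internal action $\tau$, and a set ${\to}\subseteq S\times\Act\times S$ of $m$ transitions. We assume $|\Act|\leq m+1$. Paths may be empty.

\begin{definition}[Branching bisimulation]
A symmetric relation $R$ on $S$ is a \emph{branching bisimulation} if, whenever $s\,R\,t$ and $s\step{a}s'$, either $a=\tau$ and $s'\,R\,t$, or there is a path $t\step{\tau}\cdots\step{\tau}t'\step{a}t''$ with $s\,R\,t'$ and $s'\,R\,t''$. We write $s\approx t$ if some branching bisimulation relates $s$ and $t$.
\end{definition}

Let $\pi$ be a partition of $S$ into \emph{blocks}. A transition is \emph{inert} if its label is $\tau$ and its ends are in the same block. A \emph{bottom state} has no outgoing inert transition. We write $\Dn{s}$ for the set of states that $s$ reaches by inert paths, and $\Up{s}$ for the set of states that reach $s$ by inert paths. Both sets contain $s$. Define
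\[
\dir(s)=\{(a,C)\mid C\in\pi \text{ and } s \text{ has a non-inert $a$-transition into } C\},
\qquad
\sig(s)=\bigcup_{t\in\Dn{s}}\dir(t).
\]
The set $\sig(s)$ is the \emph{signature} of $s$. For a block $B$ we put $\dir(B)=\bigcup_{s\in B}\dir(s)$. We mention the partition explicitly when it is not clear from the context. A partition is \emph{stable} if states in the same block have the same signature.

\begin{fact}[\cite{GW96,BO03}]\label{fact:stable}
The classes of $\approx$ form a stable partition, and every stable partition refines it.
\end{fact}

The \emph{Branching Coarsest Refinement Problem} is the following.

\textbf{Input:} An LTS $(S,\Act,\to)$.

\textbf{Output:} The partition of $S$ into the classes of $\approx$.

\medskip
Our bounds use three parameters, none of which is given to the algorithm.
\begin{itemize}
\item $k$ is the number of classes of $\approx$.
\item Call a $\tau$-transition \emph{proper} if its ends are not related by $\approx$. Then $h$ is the largest number of proper transitions on a path of $\tau$-transitions. This is the length of a longest $\tau$-path in the quotient, ignoring self-loops.
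\item \emph{Signature refinement} starts with $\rho_0=\{S\}$ and obtains $\rho_{j+1}$ by splitting every block according to $\sig_{\rho_j}$. Then $r$ is the least $j\geq1$ with $\rho_{j+1}=\rho_j$.
\end{itemize}

States on a common $\tau$-cycle are branching bisimilar, and they have equal signatures throughout signature refinement. So we first contract the strongly connected components of the $\tau$-transitions and delete the $\tau$-self-loops. This preserves $\approx$, $k$, $h$ and $r$. By Fact~\ref{fact:scc} it takes $\tO(N)$ work and $\tO(n^\alpha)$ time. In Section~\ref{sec:alg} we therefore assume that there are no $\tau$-cycles, and we keep $n$ and $m$ as upper bounds. Every set $\Dn{s}$ then contains a bottom state.

\section{Branching Coarsest Refinement Problem}\label{sec:alg}
\subsection{A Sequential Algorithm}
We first describe a deterministic sequence of partitions, which the PRAM algorithm will compute. Signatures can have quadratic total size, so we use only those of bottom states.

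\begin{definition}
A state $s$ is \emph{pure} if all states in $\Dn{s}$ have the same signature. For a block $B$, let $\Sigma(B)=\{\dir(u)\mid u \text{ is a bottom state of } B\}$. The \emph{parts} of $B$ are the sets
\[
P_\sigma=\{s\in B\mid s\text{ is pure and }\sig(s)=\sigma\}\qquad(\sigma\in\Sigma(B)),
\]
together with the set of impure states of $B$, if there are any. A state $s\in B$ is \emph{$\sigma$-bad} if $\dir(s)\not\subseteq\sigma$, or if $s$ is a bottom state and $\dir(s)\neq\sigma$.
\end{definition}

Bottom states are pure, and every pure state has the signature of a bottom state. So the parts are non-empty and partition $B$.

The sequential algorithm starts with $\pi_0=\{S\}$. In \emph{round} $i$, it replaces every block of $\pi_i$ by its parts, which gives $\pi_{i+1}$. Let $d$ be the least $i\geq1$ with $\pi_{i+1}=\pi_i$.

\begin{lemma}\label{lem:parts}
Let $B$ be a block and $\sigma\in\Sigma(B)$.
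\begin{enumerate}
\item[(a)] A state $s\in B$ is in $P_\sigma$ iff $\Dn{s}$ contains no $\sigma$-bad state. In that case $\Dn{s}\subseteq P_\sigma$.
\item[(b)] An inert path with both ends in the same part lies entirely in that part.
\item[(c)] $B$ has only one part iff $\Sigma(B)=\{\sigma\}$ and $|\sigma|=|\dir(B)|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $s\in P_\sigma$, every state in $\Dn{s}$ is pure with signature $\sigma$, and hence is not $\sigma$-bad. Conversely, suppose that $\Dn{s}$ contains no $\sigma$-bad state, and let $t\in\Dn{s}$. Then $\sig(t)\subseteq\sigma$, and a bottom state in $\Dn{t}$ shows that $\sig(t)\supseteq\sigma$.

(b) For a part $P_\sigma$ this follows from (a). An inert path that ends in an impure state cannot contain a pure state, again by (a).

(c) Since $\sigma\subseteq\dir(B)$, the condition says that $B$ has no $\sigma$-bad state. By (a) this is equivalent to $P_\sigma=B$.
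\end{proof}

\begin{lemma}\label{lem:sequence}
The blocks of $\pi_d$ are the classes of $\approx$, and $d\leq k$.
\end{lemma}
\begin{proof}
We show by induction that no $\pi_i$ separates states related by $\approx$. Assume this for $\pi_i$, and let $s\approx t$. By Fact~\ref{fact:stable}, every transition $s\step{a}s'$ that is visible or proper is matched by a $\tau$-path from $t$ within the class of $t$, followed by an $a$-transition into the class of $s'$. This $\tau$-path is $\pi_i$-inert. Applying this along an inert path, we find for every $s'\in\Dn{s}$ a state $t'\in\Dn{t}$ with $s'\approx t'$. Applying it once more, to a non-inert transition of $s'$, gives $\sig(s)\subseteq\sig(t)$. By symmetry, related states have equal signatures.

If $t$ is pure, then with $s'$ and $t'$ as above we have $\sig(s')=\sig(t')=\sig(t)$, so $s$ is pure too. The converse is symmetric. Thus $s$ and $t$ are in the same part, which completes the induction.

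Every block of $\pi_d$ has a single part, which is some $P_\sigma$. So $\pi_d$ is stable, and by Fact~\ref{fact:stable} it consists of the classes of $\approx$. The number of blocks increases until the sequence is constant, so $d\leq k$.
\end{proof}

\begin{lemma}\label{lem:rounds}
$d\leq(h+1)^2r$.
\end{lemma}
\begin{proof}
We first show that a state $s$ is impure in at most $h$ rounds. Let $\eta_i\leq h$ be the largest number of proper transitions on a $\pi_i$-inert path from $s$. This number does not increase with $i$. Suppose that $s$ is impure in round $i$. A path attaining $\eta_{i+1}$ ends in a state that is impure in round $i$. Extend it by $\pi_i$-inert transitions to a bottom state of $\pi_i$. That state is in another block of $\pi_{i+1}$, so the extension contains a proper transition. Hence $\eta_i>\eta_{i+1}$.

Now let $\pi_i$ refine a partition $\rho$. We prove the following claim by induction on $g\geq0$.
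\begin{quote}
Let $s$ and $t$ share a block of $\pi_j$, where $j\geq i+(g+1)(h+1)$. Let $(a,C)\in\sig_\rho(s)$ be witnessed by a $\rho$-inert path with at most $g$ proper transitions, followed by an $a$-transition into $C$ that is not $\rho$-inert. Then $(a,C)\in\sig_\rho(t)$.
\end{quote}
The state $s$ is pure in some round $l$ with $j-h-1\leq l<j$. Note that $l\geq i+g(h+1)$. As $s$ and $t$ share a block of $\pi_{l+1}$, they have the same $\pi_l$-signature. Let $u\step{a'}u'$ be the first transition of the witness that is not $\pi_l$-inert. It exists because $\pi_l$ refines $\rho$. Then $t$ has a $\pi_l$-inert path followed by a transition $v\step{a'}v'$, with $v'$ in the $\pi_l$-block of $u'$.

If $u\step{a'}u'$ is the last transition of the witness, this proves $(a,C)\in\sig_\rho(t)$. Otherwise it is a proper, $\rho$-inert transition. Then $g\geq1$, and the path from $t$ to $v'$ is $\rho$-inert. The induction hypothesis, applied to $u'$, $v'$ and $\pi_l$, gives $(a,C)\in\sig_\rho(v')\subseteq\sig_\rho(t)$. This proves the claim.

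Taking $g=h$, we see that if $\pi_i$ refines $\rho_j$, then $\pi_{i+(h+1)^2}$ refines $\rho_{j+1}$. So $\pi_{(h+1)^2r}$ refines the stable partition $\rho_r$. By Fact~\ref{fact:stable} and Lemma~\ref{lem:sequence}, it equals $\pi_d$.
\end{proof}

\subsection{The PRAM Algorithm}
\subsubsection{Block representation}
The \emph{weight} $w(s)$ of a state is its number of incoming and outgoing transitions plus $\lceil N/n\rceil$. Weights of sets are sums. Thus $w(S)\leq3N$, and a set of weight $b$ has at most $b$ incident transitions and at most $bn/N$ states.

A part is \emph{heavy} if it has more than half the weight of its block. The states in all other parts are \emph{light}. A heavy part keeps the name of its block. Any other part gets a fresh name, made of the round number and its least state. In tuples, we identify blocks with their names.

Let $L=\Theta(\log N)$, with a sufficiently large constant. At the start, every state draws $L$ independent random \emph{ranks} of $L$ bits each. With high probability these are distinct. We condition on this, so that the ranks define $L$ independent uniformly random orders on $S$. With respect to the current partition, each state $s$ has the following \emph{leaders}:
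\begin{itemize}
\item for $1\leq j\leq L$, the \emph{lower leader} $\low_j(s)$ is the state of $\Dn{s}$ with the least $j$-th rank;
\item the \emph{upper leader} $\up(s)$ is the state of $\Up{s}$ with the least first rank.
\end{itemize}
A state is an \emph{orphan} in a round if one of its leaders lies in a different part than the state itself.

\subsubsection{Data structures}
The common memory holds the following. Each kind of tuple is kept in its own ordered set.
\begin{enumerate}
\item The incoming and outgoing transitions of each state, the block of each state, the tuples $(B,s)$ with $s\in B$, and the weight of each block.
\item For each non-inert transition $s\step{a}t$ with $s\in B$ and $t\in C$, the tuples $(s,a,C,t)$ and $(B,a,C,s,t)$. We also keep their distinct prefixes $(s,a,C)$ and $(B,a,C)$, which represent $\dir(s)$ and $\dir(B)$.
\item For each state $s$, its number of outgoing inert transitions and a \emph{fingerprint} $f(s)$. For each bottom state $u\in B$ we keep the tuple $(B,f(u),u)$. The distinct prefixes $(B,f(u))$ are kept as well, and represent $\Sigma(B)$.
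\item The leaders of each state $s$, and the tuples $(\low_j(s),j,s)$ and $(\up(s),s)$.
\item The set $\mathit{Unstable}$ of blocks that have more than one part.
\end{enumerate}
Each pair of a label and a block name has a random word of $L$ bits, which is drawn and stored when first needed. The fingerprint $f(s)$ is the exclusive or of the words of the pairs in $\dir(s)$. We use Lemma~\ref{lem:parts}(c) to test with $\tO(1)$ work whether a block belongs to $\mathit{Unstable}$.

\subsubsection{The algorithm}
Blocks are split by means of two searches. Algorithm~\ref{alg:down} looks for $P_\sigma$ using the lower leaders. Algorithm~\ref{alg:up} looks for $B\setminus P_\sigma$ using the upper leaders. Each iteration of either search makes one query, on the inert transitions within the set $Y$. A search \emph{with budget} $b$ is \emph{abandoned} as soon as one of its sets would have weight above $b$.

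\begin{algorithm}[ht]
$X:=\{u\in B\mid u\text{ is a bottom state and }\dir(u)=\sigma\}$\;
\RepTimes{$\lceil\log_2n\rceil$}{
$Y:=\{s\mid\low_j(s)\in X\text{ for some }j\}$\;
$Z:=\{s\in Y\mid s\text{ is $\sigma$-bad or has an inert successor outside }Y\}$\;
$X:=\{s\in Y\mid s\text{ has no inert path within }Y\text{ to }Z\}$\;
}
\Return $X$\;
\caption{$\mathit{Inside}(B,\sigma)$}\label{alg:down}
\end{algorithm}

\begin{algorithm}[ht]
$X:=\{s\in B\mid s\text{ is $\sigma$-bad}\}$\;
\RepTimes{$L$}{
$Y:=\{s\mid\up(s)=\up(x)\text{ for some }x\in X\}$\;
$Z:=\{s\in Y\mid s\text{ has an inert path within }Y\text{ to }X\}$\;
$X:=Z\cup\{s\mid s\text{ has an inert successor in }Z\}$\;
}
\Return $X$\;
\caption{$\mathit{Outside}(B,\sigma)$}\label{alg:up}
\end{algorithm}

Algorithm~\ref{alg:main} is the main program. For each unstable block it doubles the budget until all parts but at most one are known. The implementation of lines~\ref{line:list} and~\ref{line:update} is given in Lemmas~\ref{lem:split} and~\ref{lem:update}.

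\begin{algorithm}[ht]
Build the data structures for $\pi_0=\{S\}$\;
\While{$\mathit{Unstable}\neq\emptyset$}{
\ForEach{$B\in\mathit{Unstable}$ in parallel}{
\For{$b:=1,2,4,\dots$}{
Run $\mathit{Inside}(B,\sigma)$ with budget $b$, for all $\sigma\in\Sigma(B)$ in parallel\;
\lIf{no search was abandoned}{\textbf{break}}
\If{exactly one search, for $\sigma$, was abandoned}{
Run $\mathit{Outside}(B,\sigma)$ with budget $b$\;
\lIf{it was not abandoned}{\textbf{break}}
}
}
List the parts of $B$ that are not heavy\;\label{line:list}
}
Update the data structures, and elect new leaders for the orphans\;\label{line:update}
}
\caption{The PRAM algorithm for branching bisimilarity}\label{alg:main}
\end{algorithm}

\subsection{Correctness}
The partitions $\pi_0,\dots,\pi_d$ and the names of their blocks depend only on the input. We can therefore state what we need from the random choices without referring to a run of the algorithm.

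\begin{lemma}\label{lem:random}
With high probability, the following hold for $\pi_0,\dots,\pi_d$.
\begin{enumerate}
\item[(a)] If $q\geq0$ is an integer and $|\Dn{s}|\leq2^{q+1}$, then $s$ has a lower leader $x$ with $|\Dn{x}|\leq2^q$.
\item[(b)] If $t\in\Dn{s}$, there is an inert path from $s$ to $t$ on which $\up$ takes at most $L$ values.
\item[(c)] Over the whole sequence, each of the $L+1$ leaders of a state changes at most $L$ times.
\item[(d)] Two states have the same fingerprint iff they have the same set $\dir$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) This is clear if $|\Dn{s}|\leq2^q$. Otherwise, list $\Dn{s}$ in a fixed order in which every state comes after its inert successors. Each of the first $2^q$ states $x$ has $|\Dn{x}|\leq2^q$. These states make up at least half of $\Dn{s}$. The lower leaders of $s$ are independent and uniform in $\Dn{s}$, so they all miss these states with probability at most $2^{-L}$.

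For (b) and (c), consider any fixed chain of nested non-empty subsets of $S$. List $S$ so that each set of the chain is a prefix. In a random order, the $p$-th listed state is the least of the first $p$ with probability $1/p$, and these events are independent. If $Q$ of them occur, then
\[
\mathbb{E}[2^Q]\leq\prod_{p=1}^{n}(1+1/p)=n+1 .
\]
The sets of the chain have at most $Q$ different least elements, and $\Pr[Q>L]\leq(n+1)2^{-L}$. For (b), apply this to the sets $\Up{v}$ along a fixed inert path from $s$ to $t$. For (c), apply it to the sets $\Dn{s}$, or $\Up{s}$, in the successive partitions.

(d) Two fixed different sets have the same fingerprint with probability $2^{-L}$.

Since $d\leq n$, we have used only polynomially many events, and a union bound finishes the proof.
\end{proof}

From now on we assume that these properties hold and that all queries are answered correctly. Lemmas~\ref{lem:down} and~\ref{lem:up} concern searches that are run to the end, on data structures that represent some $\pi_i$.

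\begin{lemma}\label{lem:down}
$\mathit{Inside}(B,\sigma)$ returns $P_\sigma$. All its sets are contained in
\[
F_\sigma=\{s\in B\mid\low_j(s)\in P_\sigma\text{ for some }j\},
\]
and every state in $F_\sigma\setminus P_\sigma$ is an orphan.
\end{lemma}
\begin{proof}
Initially $X\subseteq P_\sigma$. If an iteration puts $s$ in $X$, then no inert path from $s$ leaves $Y$ or meets a $\sigma$-bad state. So $s\in P_\sigma$ by Lemma~\ref{lem:parts}(a). Hence $X\subseteq P_\sigma\subseteq F_\sigma$ and $Z\subseteq Y\subseteq F_\sigma$ throughout. The states of $F_\sigma\setminus P_\sigma$ are orphans by definition.

We show that after $q$ iterations, $X$ contains every $s\in P_\sigma$ with $|\Dn{s}|\leq2^q$. For $q=0$ these are the bottom states of $P_\sigma$. Assume the statement for $q$, and let $s\in P_\sigma$ with $|\Dn{s}|\leq2^{q+1}$. By Lemma~\ref{lem:random}(a), every $t\in\Dn{s}$ has a lower leader $x$ with $|\Dn{x}|\leq2^q$. As $x\in\Dn{s}\subseteq P_\sigma$, we have $x\in X$. So the next iteration has $\Dn{s}\subseteq Y$. The set $\Dn{s}$ is closed under inert transitions and has no $\sigma$-bad state, so it is disjoint from $Z$. Therefore $s$ is in the new $X$. After $\lceil\log_2n\rceil$ iterations, $X=P_\sigma$.
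\end{proof}

\begin{lemma}\label{lem:up}
$\mathit{Outside}(B,\sigma)$ returns $B\setminus P_\sigma$. All its sets consist of states of $B\setminus P_\sigma$ and orphans in $B$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:parts}(a), $B\setminus P_\sigma$ is the set of states that have an inert path to a $\sigma$-bad state. So $X$ and $Z$ are always subsets of $B\setminus P_\sigma$. For $x\in X$ we also have $\up(x)\in B\setminus P_\sigma$, so any state in $Y\cap P_\sigma$ is an orphan.

Note that $X\subseteq Z$ when $Z$ is formed, so $X$ only grows. Let $s\in B\setminus P_\sigma$, and take a path from $s$ to a $\sigma$-bad state as in Lemma~\ref{lem:random}(b). The sets $\Up{v}$ increase along this path. So the path falls into at most $L$ consecutive segments, on each of which $\up$ is constant. If the last state of a segment is in $X$, then the next iteration puts the whole segment in $Y$ and in $Z$. It also puts the last state of the preceding segment in $X$. The last state of the path is in $X$ initially, so $s\in X$ after $L$ iterations.
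\end{proof}

\subsection{Complexity analysis}
In round $i$, let the \emph{cost} $c(B)$ of a block be the total weight of its states that are light or orphans. Let $c_i$ be the sum of the costs of all blocks. A block that is not split has cost $0$, and a block that is split has cost at least $N/n$.

\begin{lemma}\label{lem:cost}
$\sum_{i<d}c_i=\bigO(N\log^2N)$.
\end{lemma}
\begin{proof}
When a state is light, the weight of its block is at least halved. This happens at most $\log_2(3N)$ times. When a state is an orphan, one of its leaders changes. By Lemma~\ref{lem:random}(c) this happens at most $L(L+1)$ times. The bound follows from $w(S)\leq3N$.
\end{proof}

We next show that a round can be carried out with work proportional to its cost, up to polylogarithmic factors.

\begin{lemma}\label{lem:search}
Suppose that all sets of a search, when it is run to the end, have weight at most $z$, where $z\geq1$. With budget $b$, the search takes $\tO(\min(b,z))$ work and $\tO(1+(bn/N)^\alpha)$ time.
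\end{lemma}
\begin{proof}
We must detect that a set is too heavy without listing it. In each case below, the set is obtained from lists of tuples whose total length is at most $L$ times its weight. We count these tuples first, and abandon the search if there are more than $Lb$. Otherwise we list them, remove duplicates, and compute the exact weight.

The first set $X$ of $\mathit{Inside}$ is read from the tuples of bottom states. One such state $u$ gives access to $\sigma=\dir(u)$ as an ordered set. In both searches, $Y$ is read from the tuples of the relevant leaders, each leader being taken once. The inert predecessors of $Z$ are found by scanning the transitions into $Z$.

The first set $X$ of $\mathit{Outside}$ is the union of two sets. One consists of the bottom states of $B$ with a fingerprint other than $f(u)$, which occupy two ranges of tuples. The other consists of the sources of the tuples $(B,a,C,s,t)$ with $(a,C)\in\dir(B)\setminus\sigma$. There are $|\dir(B)|-|\sigma|$ such pairs $(a,C)$. This number is at most $w(X)$, so we abandon the search if it exceeds $b$. We find these pairs without scanning $\sigma$, as follows. Since $\sigma\subseteq\dir(B)$, the number of elements of $\dir(B)\setminus\sigma$ up to a given pair is the difference of two position lookups. So the $p$-th element of $\dir(B)\setminus\sigma$ is found by binary search, for all $p$ in parallel. We then count and list the tuples with these prefixes.

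To test whether a state of $Y$ is $\sigma$-bad or has an inert successor outside $Y$, we make one lookup per outgoing transition and compare one fingerprint. Finally, each query is on a graph of size $\bigO(\min(b,z))$ with at most $bn/N$ vertices. There are $\bigO(\log N)$ iterations.
\end{proof}

\begin{lemma}\label{lem:split}
For $B\in\mathit{Unstable}$, Algorithm~\ref{alg:main} lists the parts of $B$ that are not heavy with $\tO(c(B))$ work, in time $\tO((c(B)n/N)^\alpha)$.
\end{lemma}
\begin{proof}
If $P_\sigma$ is not heavy, then by Lemma~\ref{lem:down} every state of $F_\sigma$ is light or an orphan. If $P_\sigma$ is heavy, then by Lemma~\ref{lem:up} the same holds for all states in the sets of $\mathit{Outside}(B,\sigma)$. At most one part is heavy. So the loop over $b$ stops at the latest when $b\geq c(B)$ for the first time, and all budgets are below $2c(B)$.

Consider one budget. A state belongs to at most $L$ of the sets $F_\sigma$, as it has $L$ lower leaders. Hence the weights $w(F_\sigma)$ of the parts that are not heavy sum to at most $Lc(B)$. Apart from their searches, there are at most two others: $\mathit{Inside}$ for the heavy part, and one call of $\mathit{Outside}$. Each of these takes $\tO(b)$ work. Lemma~\ref{lem:search} now gives the stated bounds for this budget, and there are $\bigO(\log N)$ budgets.

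If the loop stops because no search was abandoned, all sets $P_\sigma$ have been listed. Otherwise, all but one of them have been listed, together with the complement of the missing one, and we obtain the impure states by subtraction. In both cases at most one part is unlisted, and we know its weight. If it is heavy, we are done. If not, $w(B)$ is at most twice the weight of the listed parts, and that weight is $\bigO(c(B))$. So we can afford to list all of $B$.
\end{proof}

\begin{lemma}\label{lem:update}
In round $i$, line~\ref{line:update} of Algorithm~\ref{alg:main} takes $\tO(c_i)$ work and $\tO((c_in/N)^\alpha)$ time.
\end{lemma}
\begin{proof}
Only light states get a new block name. A transition can become non-inert, or have its tuples changed, only if one of its ends is light. Each such change affects a constant number of prefixes, counters, fingerprints and tuples of bottom states. Changes to the same entry are combined by sorting and prefix sums. So items 1--3 of the data structures are updated with $\tO(c_i)$ work in $\tO(1)$ time. The test of Lemma~\ref{lem:parts}(c) needs to be repeated only for the $\bigO(c_i)$ blocks whose entries, or whose states' entries, have changed. This updates $\mathit{Unstable}$.

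An orphan and the leader that it loses are in different parts of the same block, so at least one of them is light. We therefore find all orphans by inspecting the light states and the states that have a light leader. Each of the latter is light or an orphan, so this takes $\tO(c_i)$ work.

By Lemma~\ref{lem:parts}(b), the new sets $\Dn{s}$ and $\Up{s}$ are the old ones intersected with the part of $s$. So a state that is not an orphan keeps all its leaders. Now form the graph of the orphans and the transitions between them that are still inert. To compute $\low_j$, give each orphan $s$ the least $j$-th rank among $s$ itself and the states $\low_j(t)$, where $t$ ranges over its successors under the new inert transitions that are not orphans. Every state of the new $\Dn{s}$ is either reached through orphans alone, or lies in $\Dn{t}$ for the first non-orphan $t$ on a path to it. So Lemma~\ref{lem:min} yields the rank of the new leader $\low_j(s)$, and hence the leader. The upper leaders are computed in the same way, with the transitions reversed. These $L+1$ computations run in parallel, on a graph of size $\bigO(c_i)$ with at most $c_in/N$ vertices. Finally, we replace the leader tuples of the orphans.
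\end{proof}

\begin{thm}\label{thm:main}
Let $\alpha$ be attainable. A randomized PRAM algorithm computes branching bisimilarity on any LTS with $n$ states and $m$ transitions, with high probability, using $\tO(n+m)$ work and $\tO(n^\alpha d^{1-\alpha})$ time, where $d\leq\min\{k,(h+1)^2r\}$. In particular, this holds for every fixed $\alpha\in(1/2,1]$.
\end{thm}
\begin{proof}
We contract the $\tau$-cycles and run Algorithm~\ref{alg:main}. The initial leaders are found by Lemma~\ref{lem:min}, and the other data structures are built by sorting. Up to this point we use $\tO(N)$ work and $\tO(n^\alpha)$ time.

With high probability, Lemma~\ref{lem:random} applies and all queries are answered correctly. By Lemmas~\ref{lem:split} and~\ref{lem:update} and induction, the data structures then represent $\pi_i$ after $i$ iterations of the \textbf{while}-loop. By Lemma~\ref{lem:sequence}, the loop ends after at most $d$ iterations with the classes of $\approx$.

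Round $i$ takes $\tO(c_i)$ work and $\tO((c_in/N)^\alpha)$ time. By Lemma~\ref{lem:cost} the total work is $\tO(N)$. Since $x\mapsto x^\alpha$ is concave, the same lemma gives
\[
\sum_{i<d}\Bigl(\frac{c_in}{N}\Bigr)^{\alpha}
\leq d^{1-\alpha}\Bigl(\frac nN\sum_{i<d}c_i\Bigr)^{\alpha}
=\tO(n^\alpha d^{1-\alpha}).
\]
The bounds on $d$ are Lemmas~\ref{lem:sequence} and~\ref{lem:rounds}, and the last statement follows from Fact~\ref{fact:jls}.
\end{proof}

\begin{corollary}
With high probability, branching bisimilarity can be computed in time $\tO(n)$ on $\lceil(n+m)/n\rceil$ processors. If $\min\{k,(h+1)^2r\}\leq n^{1-\delta}$, it can be computed with near-linear work in time $\tO(n^{1-\delta/2+\varepsilon})$, for any fixed $\delta,\varepsilon>0$.
\end{corollary}
\begin{proof}
The first statement follows from $d\leq n$ and the bound $\tO(W/p+T)$. For the second, take $\alpha$ close enough to $1/2$.
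\end{proof}

\section{Strong and Weak Bisimulation}\label{sec:other}
Every query of Algorithm~\ref{alg:main} is on a subgraph of the $\tau$-transitions or of their reverse, and a round makes only polylogarithmically many queries in succession. Suppose that the input has no $\tau$-cycles and that its $\tau$-paths have length at most $\ell$. We can then answer the queries by breadth-first search, which gives $\tO(N)$ work and $\tO(d(\ell+1))$ time. Strong bisimilarity is the case in which all labels are visible. Then $\ell=h=0$, and the time is $\tO(r)$.

Weak bisimilarity is strong bisimilarity on the \emph{saturated} LTS. This LTS has an $a$-transition for every path labelled $\tau^*a\tau^*$ with $a\neq\tau$, and a $\tau$-transition for every path labelled $\tau^*$.

\begin{corollary}
Let $\alpha$ be attainable. With high probability, weak bisimilarity can be computed with $\tO(n+m+|\Act|k^3)$ work in time $\tO(n^\alpha k^{1-\alpha})$, where $k$ is the number of branching bisimilarity classes.
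\end{corollary}
\begin{proof}
Branching bisimilarity refines weak bisimilarity~\cite{GW96}, so we may first take the quotient, using Theorem~\ref{thm:main}. Saturating the quotient takes $\bigO(|\Act|+\log k)$ products of Boolean $k\times k$ matrices, and $\tO(1)$ time. Strong bisimilarity on the result takes $\tO(|\Act|k^2)$ work and $\tO(k)$ time, and $k\leq n^\alpha k^{1-\alpha}$.
\end{proof}

\section{Limits on the running time}\label{sec:limits}
One reduction accounts for both factors in the bound $n^\alpha k^{1-\alpha}$. A \emph{reachability circuit} with $q$ layers consists of a set $V_0$ of inputs with truth values, disjoint directed graphs on vertex sets $V_1,\dots,V_q$, and \emph{wires} from $V_j$ to $V_{j-1}$ for $1\leq j\leq q$. A vertex in $V_j$ is true iff, in its own graph, it reaches a vertex that has a wire to a false vertex. For $q=1$, evaluating the circuit is the reachability problem. If the graphs have no edges, it is the evaluation of a layered NAND circuit of depth $q$.

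\begin{thm}\label{thm:limits}
Evaluating a reachability circuit with $q$ layers and $\nu$ vertices reduces, with near-linear work and polylogarithmic time, to computing branching bisimilarity on an LTS with $\nu+2q+2$ states and at most $2q+2$ classes.
\end{thm}
\begin{proof}
Add vertices $t_j$ and $f_j$ to each $V_j$, where $t_0$ is true and $f_0$ is false. For $j\geq1$, add a wire from $t_j$ to $f_{j-1}$, a wire from every vertex of $V_j$ to $t_{j-1}$, and an edge to $f_j$ from every other vertex of $V_j$. Then each $t_j$ is true, each $f_j$ is false, and the other values are unchanged. Turn the edges into $\tau$-transitions and the wires into $a$-transitions, and give the true inputs a self-loop with another visible label $e$.

Partition $V_j$ into its set $T_j$ of true vertices and its set $U_j$ of false vertices. In this partition, all states of $T_0$ have signature $\{(e,T_0)\}$, and those of $U_0$ have the empty signature. Let $j\geq1$. A false vertex has edges only to false vertices and wires only to true ones, so its signature is $\{(a,T_{j-1})\}$. A true vertex reaches a wire to a false vertex along a path of true vertices, so its signature is $\{(a,T_{j-1}),(a,U_{j-1}),(\tau,U_j)\}$. The partition is thus stable, and there are at most $2q+2$ classes.

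Clearly $t_0\not\approx f_0$. For $j\geq1$, we have $t_j\step{a}f_{j-1}$, and the only transition of $f_j$ is $f_j\step{a}t_{j-1}$. By induction, $t_j\not\approx f_j$. Hence a vertex $v\in V_j$ is true iff $v\approx t_j$.
\end{proof}

With $q=1$, Theorems~\ref{thm:main} and~\ref{thm:limits} show that $\alpha$ is attainable if and only if branching bisimilarity on LTSs with at most four classes can be computed by a randomized algorithm with near-linear work in time $\tO(n^\alpha)$. The same holds with any larger constant in place of four.

Suppose next that some algorithm with polynomial work ran in time $\tO(n^xk^y)$, with $x,y\geq0$ and $x+y<1$. For a small enough $\delta>0$, it would evaluate every layered NAND circuit of depth $q$ and width $q^\delta$ in time $q^{1-\Omega(1)}$. We know of no such speed-up for general circuits. This is evidence that the two exponents in Theorem~\ref{thm:main} must sum to one, but it is not an unconditional lower bound.

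\section{Related work}\label{sec:related}
Strong bisimilarity is P-complete~\cite{BGS92}. Rajasekaran and Lee~\cite{RL98} compute it in time $\bigO(n\log n)$ with near-linear work, and Martens et al.~\cite{M21} in linear time on $\max(n,m)$ processors. Groote, Martens and de Vink~\cite{GMV23} prove that parallel partition refinement needs $\Omega(n)$ steps in the worst case. This agrees with Theorem~\ref{thm:main}, since $d$ can be linear in $n$. For branching bisimilarity, the closest result is the linear time algorithm of~\cite{M23}. There are also distributed algorithms based on signatures~\cite{BO03,BP09}, and a GPU algorithm~\cite{W15}. None of these has a near-linear bound on its work in the worst case.

Several of our ingredients are known. The use of bottom states is due to Groote and Vaandrager~\cite{GV90}. Searching for both sides of a split at once, and stopping when one search finishes, comes from the $\bigO(m\log n)$ algorithms~\cite{GJKW17,JGKW20}. Our division into pure and impure states can be seen as a many-way version of the four-way split of Groote and Jansen~\cite{GJ25}. Cardon and Crochemore~\cite{CC82} already combined simultaneous splitting with the smaller-half principle for systems without internal steps, and we do not claim the bound for strong bisimilarity in Section~\ref{sec:other} as new.

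In~\cite{W15,M21}, a leader is a single state that names a block. Our leaders are the least-ranked reachable vertices that Cohen~\cite{C97} uses to estimate the sizes of reachability sets. The counting of prefix minima in Lemma~\ref{lem:random} is the standard argument for such samples. What we add is their use in Algorithms~\ref{alg:down} and~\ref{alg:up}, which find either side of a split exactly with logarithmically many queries, and charge every superfluous state to a change of leader.

Reachability with near-linear work and sublinear time was first achieved by Fineman~\cite{F18}. It was improved in~\cite{JLS19}, and for graphs that are not sparse in~\cite{ABPS26}. We use it only as a subroutine.

\section{Conclusion}
We have shown that branching bisimilarity can be computed by a randomized parallel algorithm with near-linear work, without the transitive closure of the internal steps. Up to polylogarithmic factors, the time bound is that of $d$ successive reachability computations on graphs with $n/d$ vertices, where $d$ is at most the number of classes.

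The algorithm has not been implemented, and its polylogarithmic factors are considerable. The variant with breadth-first search is the natural one to try on a GPU. We leave open whether time $\bigO(n)$, without logarithmic factors, can be combined with near-linear work. We also leave open whether the algorithm can be made deterministic, and whether $(h+1)^2r$ can be replaced by $r$.

\end{document}
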